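# Exact Reductions of the 0-1 Knapsack Problem with a Single Continuous Variable to the Standard 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 0-1 knapsack problem with a single continuous variable (KPC), capacity can be bought or sold at a fixed price between a lower and an upper bound. Büther and Briskorn reduced KPC to the standard knapsack problem (KP). When both bounds are effective, their general reduction has an additive error, and its number of items grows with the required precision. We remove the error and the dependence on precision. Every instance with $n$ items and arbitrary real data reduces exactly to three KPs with at most $n+\lceil\log_2 n\rceil$ items each, and also to a single KP with $3n+O(\log n)$ items. We prove matching lower bounds for reformulations that keep the original items and whose remaining coefficients do not depend on the profits. In the worst case, $k$ such problems with $m$ additional items each require $k2^m=\Omega(n)$, and $k\le 2$ requires $m=\Omega(n)$.

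**Keywords:** 0-1 knapsack problem with a single continuous variable, binary knapsack problem, exact reformulation, rounding, binary representation, lower bound

## 1 Introduction

The binary knapsack problem (KP) asks for a most profitable set of items that fits into a given capacity. In the 0-1 knapsack problem with a single continuous variable (KPC), the capacity may be changed by an amount $s\in[l,u]$ at a price of $c$ per unit. KPC contains KP and is therefore NP-hard. It models the selection of projects under a budget with a credit line, and it occurs as a subproblem in mixed integer programming. Since very good codes exist for KP, such as `combo` by Martello et al. [9], it is natural to ask how cheaply KPC can be reduced to KP.

Marchand and Wolsey [8] study the polyhedral structure of KPC, Lin et al. [7] give a dedicated exact algorithm, and Zhao and Li [14] give 2-approximation algorithms. The closest work to ours is that of Büther and Briskorn [1]. They reduce KPC exactly to at most two KPs if at most one bound on $s$ is effective, and in several special cases with two bounds. For the general case they code $s$ in binary with $\pi$ decimal places. This gives one KP with about $\log_2(10^{\pi}(u-l))$ additional items and an error of at most $c\cdot10^{-\pi}$ [1, Theorem 3]. The coding is exact for integer data, and they ask whether the precision can be chosen to make it exact in general.

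Two general techniques also apply to a two-sided weight constraint. For integer weights, Nederlof et al. [11] replace it by a disjunction of $O(n\log(u-l))$ equations, which leads to that many KPs. For rational weights, the theorem of Frank and Tardos [3] compresses an inequality to coefficients of $O(n^3)$ bits, see Etscheid et al. [2]. A binary coded slack then needs $O(n^3)$ additional items. Jansen et al. [6] obtain coefficients of $O(n\log n)$ bits, but in exponential time.

Our aim is an exact reduction whose size depends on $n$ alone and is as small as possible. For arbitrary real data we obtain three KPs with at most $\lceil\log_2 n\rceil$ additional items each. More generally, $1+2\lceil n/2^m\rceil$ KPs with at most $m$ additional items suffice (Theorem 1). We also obtain a single KP with $3n+O(\log n)$ items (Theorem 2). Among profit-independent reformulations, defined in section 5, the trade-off of Theorem 1 is optimal up to a constant factor (Theorem 3). In the same class, three is the least number of KPs for which $o(n)$ additional items suffice (Theorem 4).

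Several ingredients are known. The split at capacity $b+l$, the complementation of variables and the binary coding are taken from [1]. Rounding with a controlled total error goes back to approximation schemes such as that of Ibarra and Kim [4], and is used for exact reductions in [11]. Enforcing an integer equation inside a KP by large multipliers is a standard device, applied to the collapsing knapsack problem by Pferschy et al. [12] and Iida and Uno [5]. The aggregation of equations goes back to Mathews [10]. What we add is that a single rounding suffices. It divides the relevant solutions into $2n$ levels, and on each level one of the two bounds holds automatically.

Section 2 states the model and introduces the levels. Sections 3 and 4 contain the reductions to three KPs and to one KP, respectively. Section 5 proves the lower bounds, and section 6 concludes.

## 2 Model Formulation and Basic Properties

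Let $N=\{1,\dots,n\}$ be a set of items with profits $p_j>0$ and weights $w_j>0$. Let $b>0$ be the capacity and $c>0$ its unit price. All data are real. For a vector $a$ we write $a(x)=\sum_j a_jx_j$, and we put $W=\sum_j w_j$. KPC reads

$$\max\; p(x)-cs \tag{1}$$

$$\text{s.t.}\quad w(x)\le b+s \tag{2}$$

$$x\in\{0,1\}^n,\qquad l\le s\le u. \tag{3}$$

We consider feasible instances only. Constraint (2) forces $s\ge -b$, and values above $\max\{l,W-b\}$ are never useful. If $l=u$, the problem is a KP. Hence we may assume $-b\le l<u<\infty$. Define

$$L=b+l,\qquad U=b+u,\qquad D=u-l,\qquad q_j=p_j-cw_j,$$

so that $0\le L<U$. We call $x$ *feasible* if $w(x)\le U$. The best adjustment for a feasible $x$ is $s=\max\{l,w(x)-b\}$, and it gives the value

$$F(x)=\begin{cases}p(x)-cl & \text{if } w(x)\le L,\\ q(x)+cb & \text{if } L\le w(x)\le U.\end{cases} \tag{4}$$

Let $F^*$ be the optimal value, and fix any number $\Pi\ge\sum_j p_j+cU$. Since $F^*\ge F(0)=cb-cL$, we have

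$$q(x)+cb-\Pi\le cb-cU<F^*\qquad\text{for all } x\in\{0,1\}^n. \tag{5}$$

A *standard KP* has positive profits, positive weights and a nonnegative capacity. Its objective may contain an additive constant. The first case of (4) is the standard KP

$$\mathrm{KP}^0:\qquad \max\{\,p(x)-cl \mid w(x)\le L,\ x\in\{0,1\}^n\,\}.$$

The difficulty lies in the second case, which has two constraints. To separate them we define

$$\delta=\frac{D}{n},\qquad r_j=\left\lceil\frac{w_j}{\delta}\right\rceil,\qquad \tau=\left\lfloor\frac{U}{\delta}\right\rfloor .$$

Note that $r_j\ge1$ and $\tau\ge n$. We call the integer $r(x)$ the *level* of $x$.

**Lemma 1.** *For every $x\in\{0,1\}^n$ the following holds.*

*(i) If $r(x)\le\tau$, then $w(x)\le U$. If $r(x)<\tau$, then $w(x)<U$.*

*(ii) If $r(x)>\tau$, then $w(x)>L$.*

*(iii) If $L<w(x)\le U$, then $\tau-n<r(x)\le\tau+n$.*

*Proof.* Each difference $\delta r_j-w_j$ lies in $[0,\delta)$. Therefore

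$$\delta r(x)-D<w(x)\le\delta r(x).$$

Part (i) follows from $\delta\tau\le U$. In part (ii) we have $w(x)>\delta(\tau+1)-D>U-D=L$. In part (iii) we have

$$\delta r(x)\ge w(x)>U-n\delta\ge\delta(\tau-n)$$

and

$$\delta r(x)<w(x)+D\le U+n\delta<\delta(\tau+n+1).$$

Since $r(x)$ is an integer, the claim follows. □

Thus only $2n$ levels matter in addition to $\mathrm{KP}^0$. The upper bound is redundant on the lower $n$ levels, and the lower bound is redundant on the upper $n$ levels.

Two terms will shorten the statements below. Consider a program in $x$ and possibly further binary variables. It is *sound* if each of its feasible solutions either has a value below $F^*$, or has a feasible $x$ and the value $F(x)$. It *represents* a feasible $x$ if $x$ extends to a feasible solution of value $F(x)$. By (4), $\mathrm{KP}^0$ is sound and represents every $x$ with $w(x)\le L$.

## 3 Reduction to Three Knapsack Problems

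We apply the binary coding to the level. Fix an integer $m\ge0$. For $y\in\{0,1\}^m$ and an integer $T$ let

$$\kappa(y)=\sum_{i=1}^m2^{i-1}y_i,\qquad \rho_T(x,y)=r(x)+\kappa(y)-T,$$

and define the block of levels

$$B_T=\{x\in\{0,1\}^n\mid T-2^m<r(x)\le T\}.$$

Then $x\in B_T$ if and only if $\rho_T(x,y)=0$ for some $y$.

### 3.1 Levels with an Effective Upper Bound

For $T\ge\tau+2^m$ let $\mathrm{KP}^+_T$ be the following problem in binary variables $x$ and $y$:

$$\max\; q(x)+cb+\Pi\,\rho_T(x,y) \tag{6}$$

$$\text{s.t.}\quad w(x)+D\,\rho_T(x,y)\le U. \tag{7}$$

Item $j$ has weight $w_j+Dr_j$ and profit $\Pi r_j+q_j$. This profit is positive because $q_j>-c\delta r_j$ and $c\delta\le cU\le\Pi$. Additional item $i$ has weight $2^{i-1}D$ and profit $2^{i-1}\Pi$. The capacity is $U+DT$. Hence $\mathrm{KP}^+_T$ is a standard KP.

**Lemma 2.** *$\mathrm{KP}^+_T$ is sound and represents every $x\in B_T$ with $L<w(x)\le U$.*

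*Proof.* Let $(x,y)$ satisfy (7) and write $\rho=\rho_T(x,y)$. If $\rho\le-1$, the value is below $F^*$ by (5).

Let $\rho\ge0$. Then $r(x)\ge T-(2^m-1)>\tau$, so $w(x)>L$ by Lemma 1(ii). If $\rho\ge1$, the left-hand side of (7) exceeds $L+D=U$, which is impossible. Hence $\rho=0$ and $L<w(x)\le U$, and the value is $q(x)+cb=F(x)$.

Conversely, let $x\in B_T$ with $L<w(x)\le U$. Choosing $y$ with $\rho_T(x,y)=0$ gives a feasible solution of value $F(x)$. □

### 3.2 Levels with an Effective Lower Bound

For $T\le\tau$ let $\mathrm{KP}^-_T$ be the following problem in binary variables $x$ and $y$:

$$\max\; q(x)+cb-\Pi\,\rho_T(x,y) \tag{8}$$

$$\text{s.t.}\quad w(x)+D\,\rho_T(x,y)\ge L. \tag{9}$$

We pass to the complementary variables $1-x_j$ and $1-y_i$. The weights are then the same as in section 3.1. The profits are $\Pi r_j-q_j$ and $2^{i-1}\Pi$, and they are positive because $\Pi>p_j>q_j$. The capacity is the total weight of all $n+m$ items minus $L+DT$. If it is negative, the problem has no solution and is discarded. Otherwise it is a standard KP. We continue to describe its solutions in the original variables.

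**Lemma 3.** *$\mathrm{KP}^-_T$ is sound and represents every $x\in B_T$ with $L<w(x)\le U$.*

*Proof.* Let $(x,y)$ satisfy (9) and write $\rho=\rho_T(x,y)$. If $\rho\ge1$, the value is below $F^*$ by (5).

If $\rho\le-1$, then $r(x)<T\le\tau$, so $w(x)<U$ by Lemma 1(i). The left-hand side of (9) is then smaller than $U-D=L$, which is impossible.

If $\rho=0$, then $r(x)\le\tau$. Lemma 1(i) and (9) give $L\le w(x)\le U$, and the value is $F(x)$.

For the converse we again choose $y$ with $\rho_T(x,y)=0$. □

### 3.3 Combining the Levels

**Theorem 1.** *Let $m\ge0$ be an integer. Every KPC with $n$ items reduces exactly to at most $1+2\lceil n/2^m\rceil$ standard KPs with at most $n+m$ items each. That is, the largest of their optimal values is $F^*$, and every solution attaining it yields an optimal solution of KPC. Each KP is constructed with $O(n+m)$ arithmetic operations and roundings.*

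*In particular, three standard KPs with at most $n+\lceil\log_2n\rceil$ items each suffice.*

*Proof.* Let $K=\lceil n/2^m\rceil$. We take $\mathrm{KP}^0$ together with

$$\mathrm{KP}^+_{\tau+i2^m}\qquad\text{and}\qquad \mathrm{KP}^-_{\tau-(i-1)2^m}\qquad\text{for } i=1,\dots,K.$$

The corresponding blocks cover all levels in $(\tau-K2^m,\ \tau+K2^m]$. By Lemma 1(iii), they contain every $x$ with $L<w(x)\le U$. Lemmas 2 and 3 show that each such $x$ is represented. All other feasible $x$ are represented by $\mathrm{KP}^0$. Hence the largest optimal value is at least $F^*$.

All the problems are sound. So no solution has a value above $F^*$, and a solution of value $F^*$ has a feasible $x$ with $F(x)=F^*$. The operation count follows from the formulas for the coefficients. For $m=\lceil\log_2n\rceil$ we have $K=1$. □

At the other extreme, $m=0$ gives at most $2n+1$ KPs without any additional items. For rational data and $\Pi=\sum_jp_j+cU$, all coefficients have polynomial encoding length when $m\le\lceil\log_2n\rceil$. For integer data they are integers, and item $j$ has weight less than $(n+1)w_j+D$.

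A small example shows that no precision depending only on $n$ makes the coding of [1] exact. Let $\pi\ge1$, $\varepsilon=10^{-\pi}$, $b=c=u=1$ and $l=0$. Take two items with

$$(p_1,w_1)=(10,\,2),\qquad (p_2,w_2)=(10-\varepsilon/4,\ 2-\varepsilon/2).$$

At most one item fits. Item 1 has value $9$ and item 2 has value $9+\varepsilon/4$. If $s$ is restricted to multiples of $\varepsilon$, item 2 is valued at $9-\varepsilon/4$, and item 1 is chosen. In our reduction $\delta=1/2$, $r_1=r_2=\tau=4$ and $m=1$. For every $\pi$, the problem $\mathrm{KP}^-_4$ selects item 2 with $y_1=0$ and value $9+\varepsilon/4$.

## 4 Reduction to a Single Knapsack Problem

The reformulation in [1, Theorem 3] consists of one KP. We show that exactness is possible in this format as well. The tool is the standard multiplier argument in the following form. For an affine function $f$, let $\|f\|$ be the sum of the absolute values of its coefficients, including the constant.

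**Lemma 4.** *Let $f,g,h$ be affine functions of binary variables, where all coefficients of $h$, including the constant, are integers. Suppose that $\max\{f\mid g\le0,\ h=0\}$ is feasible. If $M>\|g\|$ and $M'>2\|f\|$, then*

$$\max\{\,f+M'h\mid g+Mh\le0\,\}$$

*has the same optimal value and the same optimal solutions. If every variable occurs in $h$, complementing the variables with a negative coefficient in $h$ turns this problem into a standard KP.*

*Proof.* A point with $h\ge1$ violates the constraint. A point with $h\le-1$ has a value below $-\|f\|$, and hence below that of every point with $h=0$. On the points with $h=0$ the two problems coincide.

If a variable occurs in $h$, its weight and its profit both have the sign of its coefficient in $h$. After complementing, all weights and profits are positive. The capacity is nonnegative because the problem is feasible. □

Let $m=\lceil\log_2(n+1)\rceil$. We use variables $x^t\in\{0,1\}^n$ and $y^t\in\{0,1\}^m$ for $t=0,1,2$, and two selectors $\sigma_1,\sigma_2\in\{0,1\}$. With the abbreviation $\sigma_0=1-\sigma_1-\sigma_2$, consider

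$$\max\; f=p(x^0)+q(x^1)+q(x^2)-cl\,\sigma_0+cb\,(\sigma_1+\sigma_2) \tag{10}$$

$$\text{s.t.}\quad g=w(x^0)-w(x^1)+w(x^2)-L\sigma_0+L\sigma_1-U\sigma_2\le0 \tag{11}$$

$$h_0=\textstyle\sum_jx^0_j+\kappa(y^0)-n\sigma_0=0 \tag{12}$$

$$h_1=r(x^1)+\kappa(y^1)-\tau\sigma_1=0 \tag{13}$$

$$h_2=r(x^2)+\kappa(y^2)-(\tau+2^m)\sigma_2=0. \tag{14}$$

**Theorem 2.** *Every KPC with $n$ items reduces exactly to one standard KP with $3n+3\lceil\log_2(n+1)\rceil+2$ items. This KP is constructed with $O(n)$ arithmetic operations and roundings.*

*Proof.* Equation (12) forces $\sigma_0\ge0$. Hence exactly one of $\sigma_0,\sigma_1,\sigma_2$ equals 1. Since all $r_j$ are positive, $\sigma_t=0$ forces $x^t=0$ and $y^t=0$. Put $x=x^0+x^1+x^2$. The possible vectors $x$ are as follows.

- For $\sigma_0=1$, they are the $x$ with $w(x)\le L$. Equation (12) is no restriction, since $\kappa$ takes all values $0,\dots,n$.
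- For $\sigma_1=1$, they are the $x\in B_\tau$ with $w(x)\ge L$. These satisfy $w(x)\le U$ by Lemma 1(i).
- For $\sigma_2=1$, they are the $x\in B_{\tau+2^m}$ with $w(x)\le U$. These satisfy $w(x)>L$ by Lemma 1(ii).

In each case $x$ is feasible and $f=F(x)$. By Lemma 1(iii), every feasible $x$ occurs. Thus (10) to (14) is equivalent to KPC.

Choose an integer $A>\|h_0\|+\|h_1\|$ and put $h=h_0+Ah_1+A^2h_2$. If $h=0$, then $A$ divides $h_0$, so $h_0=0$. Then $A$ divides $h_1$, so $h_1=0$ and $h_2=0$. Hence the equation $h=0$ can replace (12) to (14).

All variables in $x^t$ and $y^t$ have positive coefficients in $h$. The selectors have the coefficients $n-A\tau$ and $n-A^2(\tau+2^m)$, which are negative since $A>n$ and $\tau\ge1$. Lemma 4 now gives a standard KP with $3n+3m+2$ items. □

## 5 Lower Bounds on the Number of Additional Items

We now ask whether fewer problems or fewer items could suffice. A lower bound against all polynomial-time reductions would imply P ≠ NP, so a class of reductions has to be specified.

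### 5.1 Profit-Independent Reformulations

Fix $w,b,c,l,u$ and a bound $P\ge cW$ on the profits. A *profit-independent $(k,m)$-reformulation* is a list of programs, indexed by $t=1,\dots,k$, of the form

$$\max\; p(x)+a^t(x)+\alpha^t(y)+a^t_0 \tag{15}$$

$$\text{s.t.}\quad d^t(x)+\beta^t(y)\le d^t_0,\qquad x\in\{0,1\}^n,\ y\in\{0,1\}^m. \tag{16}$$

The coefficients $a^t,\alpha^t,a^t_0,d^t,\beta^t,d^t_0$ are real numbers of any sign and size. They may depend in any way on the fixed data and on $P$, but not on $p$. We require only that, for every $p\in(0,P]^n$, the largest value attained in any of the programs equals $F^*$. Programs with fewer additional variables are padded with zero coefficients.

The binary coding of [1] has the form (15), (16) with $k=1$. With $\Pi=nP+cU$, Theorem 1 gives a profit-independent $(1+2\lceil n/2^m\rceil,m)$-reformulation.

Theorem 2 gives one with $k=1$ and $3n+O(\log n)$ additional items. To see this, add variables $x_j$ that carry the profits $p_j$, together with the equations $x_j=x^0_j+x^1_j+x^2_j$. Aggregate all equations with powers of a sufficiently large base, and choose $M'$ in Lemma 4 large enough for all $p\in(0,P]^n$.

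Both lower bounds use the following family of instances. Let $v_1,\dots,v_\nu$ be positive integers with sum $V$, let $0\le\lambda<\lambda'$ be integers, and let $n\ge2\nu$. Put $G=V+\lambda'+1$ and

$$w_j=\begin{cases}G+v_j&\text{if } j\le\nu,\\ G&\text{if } j>\nu,\end{cases}\qquad b=\nu G+\lambda,\quad c=1,\quad l=0,\quad u=\lambda'-\lambda. \tag{17}$$

The *window* is the set of all $z\in\{0,1\}^\nu$ with $\lambda\le v(z)\le\lambda'$. A *label* is a pair $e=(t,y)$ with $1\le t\le k$ and $y\in\{0,1\}^m$. There are $k2^m$ labels.

**Lemma 5.** *Suppose that instance (17) has a profit-independent $(k,m)$-reformulation. Then for each label $e=(t,y)$ there are affine functions $g_e,h_e$ on $\mathbb R^\nu$, whose linear parts depend only on $t$, with the following properties.*

*(i) The union of the sets $Z_e=\{z\in\{0,1\}^\nu\mid g_e(z)\le0,\ h_e(z)=0\}$ is exactly the window.*

*(ii) For every $z\in\{0,1\}^\nu$ with $v(z)<\lambda$ there is a label $e$ with $h_e(z)=v(z)-\lambda$.*

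*Proof.* Let $x(z)=(z_1,\dots,z_\nu,1-z_1,\dots,1-z_\nu,0,\dots,0)$. This vector selects $\nu$ items of total weight $\nu G+v(z)$. For $e=(t,y)$, let $g_e(z)$ be the left-hand side of (16) at $(x(z),y)$ minus the right-hand side. Define $h_e$ by writing the value of (15) at $(x(z),y)$ as

$$p(x(z))+\lambda-v(z)+h_e(z). \tag{18}$$

Neither function depends on $p$, and their linear parts do not depend on $y$.

Fix $z$. Let $Q$ be the open box of profit vectors with $P/2<p_j<P$ for the items selected by $x(z)$ and $0<p_j<1$ for all other items. We have $P\ge W\ge2G+V>2V+2$, so $Q\subset(0,P]^n$.

Since $U<(\nu+1)G$, a feasible $x'$ selects at most $\nu$ items. If $x'\ne x(z)$, it therefore omits $i\ge1$ items of $x(z)$ and contains at most $i$ other items. For $p\in Q$, using $l=0$, we get

$$F(x')\le p(x')<p(x(z))-(P/2-1)<p(x(z))-V.$$

Consequently, for all $p\in Q$,

$$F^*=p(x(z))-\max\{0,\,v(z)-\lambda\}\qquad\text{if } v(z)\le\lambda', \tag{19}$$

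while $F^*<p(x(z))-V$ if $v(z)>\lambda'$.

Suppose that $z$ lies outside the window. Whether it lies below or above, we have $F^*<p(x(z))+\lambda-v(z)$. If $z$ belonged to some $Z_e$, then by (18) one of the programs would have a feasible solution with a value above $F^*$. Hence every $Z_e$ is contained in the window.

Now let $v(z)\le\lambda'$. The programs have finitely many feasible solutions, and the value of each is an affine function of $p$. At every $p\in Q$, one of these functions agrees with (19). An open box is not covered by finitely many proper affine subspaces. So one of the functions agrees with (19) identically.

Comparing the coefficients of $p$ shows that the corresponding solution is $(x(z),y)$ for some label $e=(t,y)$. Thus $g_e(z)\le0$ and

$$\lambda-v(z)+h_e(z)=-\max\{0,\,v(z)-\lambda\}.$$

In the window this means $h_e(z)=0$, which completes (i). Below the window it gives (ii). □

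### 5.2 An Arbitrary Number of Knapsack Problems

We use the following theorem of Sárközy and Szemerédi [13]. There is an absolute constant $C$ such that, for any $d\ge1$ distinct positive real numbers, at most $C\,2^d d^{-3/2}$ of their subsets have the same sum.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For every $n\ge2$ there are integer data $w,b,c,l,u$ with $n$ items for which every profit-independent $(k,m)$-reformulation satisfies $k2^m\ge\gamma n$.*

*Proof.* By taking $\gamma\le1/1024$ we may assume $\nu=\lfloor n/2\rfloor\ge512$. We use (17) with $v_j=j$ and $\lambda'=\lambda+\nu$. Let $z$ be uniformly distributed on $\{0,1\}^\nu$.

First we choose $\lambda$. The variance of $v(z)$ is at most $\nu^3/4$. By Chebyshev's inequality, $v(z)$ is within $\nu^{3/2}$ of its mean with probability at least $3/4$. The nonnegative integers in this range are covered by at most $\lceil2\sqrt\nu\,\rceil\le3\sqrt\nu$ intervals $[\lambda,\lambda+\nu]$ with integer $\lambda\ge0$. We choose one of them for which the window has probability at least $1/(4\sqrt\nu)$.

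Next we bound the probability of a set $Z_e$ from Lemma 5. We distinguish two cases according to the coefficients of $z_1,\dots,z_\nu$ in $h_e$.

*Case 1: the coefficients take at least $\nu/256$ distinct values.* At least $(\nu/256-1)/2\ge\nu/1024$ of these values are nonzero and have the same sign. Select one coordinate for each of them and condition on all other coordinates. By [13], the event $h_e(z)=0$ has probability at most $C(\nu/1024)^{-3/2}$.

*Case 2: the coefficients take fewer than $\nu/256$ distinct values.* For each value, list the indices with this coefficient in increasing order. Cut the list into groups of 128 and discard the at most 127 remaining indices. Fewer than $\nu/2$ indices are discarded in total. In each group, pair the first 64 indices with the last 64 in order. This gives at least $\nu/4$ disjoint pairs $\{i,j\}$ with equal coefficients in $h_e$ and $|i-j|\ge64$.

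Order each pair as $(i,j)$ so that the coefficient of $z_j$ in $g_e$ is at most that of $z_i$. Keep at least $\nu/8$ pairs for which $j-i$ has the same sign. Call a kept pair *active* if $z_i=1$ and $z_j=0$, and let $X$ be the number of active pairs.

Exchange the two entries in every active pair. This leaves $h_e$ unchanged, does not increase $g_e$, and changes $v$ by at least $64X$ in absolute value. If $z\in Z_e$, the new point is therefore in $Z_e$ as well. Both points then lie in the window, so $X\le\nu/64$.

The variable $X$ is binomial with mean at least $\nu/32$. By the Chernoff bound, the event $X\le\nu/64$ has probability at most $\exp(-\nu/256)$.

In both cases $Z_e$ has probability at most $C'\nu^{-3/2}$ for an absolute constant $C'$. The $k2^m$ sets $Z_e$ cover the window. Hence $k2^m\ge\nu/(4C')$, which proves the theorem. □

### 5.3 One or Two Knapsack Problems

The three problems of Theorem 1 have different tasks. One handles weights below $L$, one enforces $w(x)\ge L$, and one enforces $w(x)\le U$. The next proof shows that these tasks cannot be shared by two problems with few additional items.

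**Theorem 4.** *For every $n\ge34$ there are integer data $w,b,c,l,u$ with $n$ items for which every profit-independent $(k,m)$-reformulation with $k\le2$ satisfies $m>(n-34)/16$.*

*Proof.* Let $\mu=\lfloor(n-34)/16\rfloor+2$, $R=2^\mu$ and $\nu=8\mu+1$. Then $2\nu\le n$. Split $z\in\{0,1\}^\nu$ into three parts of $\mu$, $\mu+1$ and $6\mu$ bits. Read these parts as integers

$$0\le\xi<R,\qquad 0\le\eta<2R,\qquad 0\le\zeta<R^6,$$

and write $z=(\xi,\eta,\zeta)$. We use (17) with

$$v(z)=R^6(\xi+\eta)+\zeta,\qquad \lambda=R^7,\qquad \lambda'=2R^7-1.$$

Thus $z$ is in the window if and only if $R\le\xi+\eta<2R$.

Suppose there is a reformulation with $k\le2$ and $m\le\mu-2$. It has at most $R/2$ labels. Assign to every point $z$ of the window a label $e$ with $z\in Z_e$. Assign to every point below the window a label as in Lemma 5(ii). Let $H^t$ and $\Gamma^t$ be the linear parts of $h_e$ and $g_e$ for the labels $e=(t,y)$.

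For each $\zeta$, the $R$ points $(\xi,R,\zeta)$ lie in the window. Two of them have the same label. Choose such a pair and call its first components $\xi^-<\xi^+$. Define

$$z^0=(0,0,\zeta),\qquad z^1=(\xi^+,R,\zeta),$$

$$z^2=(\xi^+,\,R-\xi^+,\,\zeta),\qquad z^3=(\xi^-,\,2R-1-\xi^-,\,\zeta).$$

The point $z^0$ is below the window, and the other three points are in it. Let $e_i=(t_i,y^i)$ be the label of $z^i$.

The tuple $(\xi^-,\xi^+,e_0,e_1,e_2,e_3)$ has at most $R^2(R/2)^4<R^6$ possible values. Hence two numbers $\zeta\ne\zeta'$ have the same tuple. From now on the points $z^i$ are those belonging to $\zeta$. Let $\Delta\in\{-1,0,1\}^\nu$ be the difference of bit vectors that changes the third part from $\zeta$ to $\zeta'$. Then $z^i$ and $z^i+\Delta$ both have the label $e_i$. Lemma 5 gives

$$H^{t_0}(\Delta)=v(\Delta)=\zeta'-\zeta\ne0,\qquad H^{t_i}(\Delta)=0\quad\text{for } i=1,2,3.$$

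So $t_1,t_2,t_3$ all differ from $t_0$. Since $k\le2$, they are equal to a common index $t$.

Let $\Delta'$ be the difference of bit vectors that changes the first part from $\xi^-$ to $\xi^+$. The points $z^1$ and $z^1-\Delta'$ both lie in $Z_{e_1}$, so $H^t(\Delta')=0$. There are two possibilities.

- If $\Gamma^t(\Delta')\ge0$, then $z^2-\Delta'=(\xi^-,\,R-\xi^+,\,\zeta)$ lies in $Z_{e_2}$. This point is below the window.
- If $\Gamma^t(\Delta')<0$, then $z^3+\Delta'=(\xi^+,\,2R-1-\xi^-,\,\zeta)$ lies in $Z_{e_3}$. This point is above the window.

Both contradict Lemma 5(i). Therefore $m\ge\mu-1>(n-34)/16$. □

## 6 Conclusions and Outlook

We have reduced KPC exactly to KP for all real data and all bounds on the capacity adjustment. The number of items depends only on $n$. The reduction codes a rounded weight, which has only $2n$ relevant values, and leaves the one remaining exact inequality to the knapsack constraint.

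For profit-independent reformulations, the worst-case picture is as follows.

- With one or two KPs, $\Theta(n)$ additional items are necessary and sufficient.
- With any fixed number $k\ge3$ of KPs, $\log_2n+O(1)$ additional items per KP are necessary and sufficient. The constant may depend on $k$.
- With $m$ additional items per KP, $\Theta(1+n/2^m)$ KPs are necessary and sufficient.

Two questions remain open. First, the lower bounds do not cover reductions that use the profits more freely, or that build one KP from the solution of another. Such reductions might need fewer problems or items. Second, we have not carried out a computational study. The constructed KPs have enlarged coefficients and strongly correlated profits and weights, so their behaviour under codes such as `combo` has to be tested.
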